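\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{them}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\begin{document}

\title{Taste shocks make career decision models and\\ multi-armed bandits computationally hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete Markov decision model in which each choice has its own state variable, which alone determines its payoff and moves only when it is chosen, is a multi-armed bandit. The Gittins index solves it in polynomial time.
Econometric models add an i.i.d.\ taste shock to every choice.
We prove that this addition brings back the curse of dimensionality, for every nondegenerate shock law with finite variance, when the discount factor is part of the input.
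In the career model, whose state counts the years spent in each occupation, it is NP-hard to compute the value per period within a certain constant fraction of the shock scale.
Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no approximation of polynomial circuit size has this accuracy at all states.
With random transitions, the problem is PSPACE-hard at a polynomially finer accuracy.
The hard instances have a polynomial effective horizon, non-monotone payoffs, and shocks that are polynomially small relative to the payoffs.
In the other direction, logit career models whose payoffs are bounded by a fixed multiple of the shock scale admit a polynomial-time approximation scheme.
\end{abstract}

\section{Introduction}

A \textit{discrete Markov decision model} (DMD) describes an agent who chooses repeatedly among finitely many alternatives and anticipates the effect of each choice on later payoffs.
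Since \citet{Rust1987}, the payoff of each alternative has usually included an unobserved taste shock, drawn anew in each period.
The shocks give the model a likelihood and smooth its Bellman equation, so they are often regarded as a computational convenience.

The main obstacle to using DMDs is the size of the state space.
\citet{Imaizumi2015} illustrates it with a career model in the style of \citet{KW1997}: six kinds of human capital, each accumulated for up to forty years, give $40^6$ states.
That paper replaces the value function by a short series, fits the series by temporal difference learning, and reports running times that hardly grow with the number of states.

Counting states does not show that a model is difficult.
Suppose that the payoff of each occupation depends only on the experience in that occupation.
Without shocks, the model is a multi-armed bandit, and the index rule of \citet{Gittins1979} solves it one occupation at a time.
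One may therefore hope that the model with shocks has a smoothed index rule, or at least a value function with a short representation.

This paper shows that both hopes fail in general, under standard assumptions of complexity theory.
Let $\sigma$ be the scale of the shocks, $\beta$ the discount factor, and $H=1/(1-\beta)$.
For every nondegenerate shock law with finite variance, we prove the following.
\begin{enumerate}
\item In the career model, computing the value within $c\sigma H$ is NP-hard, for a constant $c>0$ (Theorem \ref{thm_np}). Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the value function has no uniform approximation of this accuracy by circuits of polynomial size, however much time is spent on fitting it (Corollary \ref{cor}).
\item If each stock of human capital follows its own Markov chain, computing the value within $\sigma H^{1-\eta}$ is PSPACE-hard for each fixed $\eta\in(0,1)$ (Theorem \ref{thm_pspace}).
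\end{enumerate}
The logit model is the entropy-regularized version of the model without shocks. Thus entropy regularization takes the bandit problem from polynomial time to PSPACE-hardness.

In the hard instances, payoffs are not monotone in experience, and both $H$ and the ratio of payoffs to $\sigma$ grow polynomially.
Some growth of the ratio is needed for the first result: if it is bounded, the logit career model can be solved within any fixed fraction of $\sigma H$ in polynomial time (Theorem \ref{thm_ptas}).

The proofs rest on one mechanism.
An agent who keeps two occupations open can take the better of two shocks, but each occupation delays the other.
We design payoffs for which the gain exceeds the loss exactly when two occupations are open and their current tasks have the same length.
Sequences of task lengths then act as names, and independent occupations can be made to earn a bonus only with a designated partner.

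Section 2 defines the model and reviews earlier results. Section 3 gives the construction, Section 4 states the theorems, and Section 5 concludes. All proofs are in the Appendix.

\section{Model and existing methods}

\subsection{Model}

There are $p$ actions, which we call arms.
Arm $j$ has a finite state space $\mathcal S_j$, a payoff function $u_j$, and a transition matrix $P_j$.
The state is $s=(s_1,\dots,s_p)\in\mathcal S=\prod_j\mathcal S_j$.
In period $t$, the agent observes $s$ and shocks $\epsilon_{t1},\dots,\epsilon_{tp}$, chooses an arm $j$, and receives $u_j(s_j)+\sigma\epsilon_{tj}$.
Then $s_j$ moves according to $P_j$, and the other coordinates stay fixed.
The value function is the solution of
\begin{align}
V(s)=E\max_{j}\Big\{u_j(s_j)+\sigma\epsilon_j+\beta\sum_{x\in\mathcal S_j}P_j(s_j,x)V(x,s_{-j})\Big\}. \label{bellman}
\end{align}
We call this a \textit{bandit model}.
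It is a \textit{career model} if $\mathcal S_j=\{0,\dots,q_j\}$ and choosing $j$ moves $s_j$ to $\min(s_j+1,q_j)$.
The value per period is $V/H$.

\begin{asmp}\label{asm}
The shocks are independent across arms and periods. They have a common fixed law with mean zero and variance $v\in(0,\infty)$.
\end{asmp}

The input of an algorithm consists of the rational tables $u_j$ and $P_j$, a rational $\sigma>0$, a state, and an integer $H\ge2$ written in unary.
Hence a polynomial-time algorithm may use time polynomial in $p$, in $\sum_j|\mathcal S_j|$, and in $H$.
Hardness refers to polynomial-time Turing reductions.

\paragraph{Remark}
The \textit{logit} model has centered type-I extreme value shocks.
Let $Q_j(s)$ be the expression in braces in \eqref{bellman} without its shock. The value and the choice probabilities are then
\begin{align}
V(s)=\sigma\log\sum_je^{Q_j(s)/\sigma}=\max_{\pi}\sum_j\pi_j\big(Q_j(s)-\sigma\log\pi_j\big),\qquad
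P(j|s)=e^{(Q_j(s)-V(s))/\sigma}, \label{logit}
\end{align}
where $\pi$ ranges over probability vectors.

\subsection{The Curse of Dimensionality and Existing Methods}

Two limiting cases are easy.
If $\sigma=0$, the Gittins index rule is optimal, and the indices and the value can be computed in polynomial time \citep{Gittins1979,Whittle1980,VWB1985}.
\citet{Miller1984} used this rule to estimate a model of occupational choice.

The other case is a logit career model with no discounting and a finite life of $T$ periods.
It is a static logit over sequences of actions, as in \citet{FFK2013}. Grouping the sequences by their counts shows that $e^{V(s)/\sigma}$ is $T!$ times the coefficient of $z^T$ in
\begin{align*}
\prod_{j=1}^p\ \sum_{k=0}^{T}\frac{z^k}{k!}\exp\Big(\frac1\sigma\sum_{i<k}u_j(\min(s_j+i,q_j))\Big).
\end{align*}
This takes $O(pT^2)$ arithmetic operations. The hardness of the logit career model therefore comes from shocks and discounting together.

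A bandit model with shocks is a special restless bandit \citep{Whittle1988}, in which an unchosen arm only redraws an additive term.
\citet{LZH2015} take this view of consumer learning and propose Whittle's index as a heuristic.
The closest result to ours is the PSPACE-hardness of general restless bandits \citep{PT1999}.
That result allows arbitrary transitions for unchosen arms, so it does not cover \eqref{bellman}.
Hardness results for succinctly described DMDs \citep{MGLA2000} allow the coordinates to interact.
\citet{BS1994} show that index rules fail under switching costs, which are absent here.
We know of no earlier hardness result for \eqref{bellman}.

Among general methods, simulation of a search tree avoids any dependence on $|\mathcal S|$, but the guarantees in \citet{KMN2002}, \citet{Grill2019} and \citet{Beck2023} are not polynomial in $H$.
Interpolation and series methods \citep{KW1994,Imaizumi2015,AE2019} need an accurate approximation of moderate size to exist.
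\citet{RR2026} give a recent survey.

\section{Proposed Construction}

We make a bandit model simulate the following \textit{meeting game}.
A \textit{deck} is a finite acyclic Markov chain with an initial node and a distinct final node. Each non-final node is a \textit{card} and bears a \textit{name}. The current node is the top card, and discarding it moves the chain by one step.
One player faces several independent decks.
A move either discards one top card, for no points, or discards two top cards with the same name, which \textit{scores} that name for one point.
Play continues until all decks are empty.
We require that, in every realization, there are at most $n$ cards in total and each name occurs on at most two of them.
Let $\OPT$ be the largest expected score.

In the construction we set $\sigma=1$, and we write
\begin{align*}
\mu_k=E\max(\epsilon_1,\dots,\epsilon_k),\qquad \tau(t)=E(\epsilon_1-\epsilon_2-t)^+.
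\end{align*}

\subsection{Construction Outline}

\paragraph{(i) Waiting Costs:}
Give each state $x$ of each arm a number $w(x)\ge0$, and consider the payoffs
\begin{align}
u_j(x)=H\Big(w(x)-\beta\sum_{x'}P_j(x,x')w(x')\Big). \label{tax}
\end{align}
After subtracting $H\sum_iw(s_i)$ from $V(s)$, the payoff of choosing $j$ becomes $-\sum_{i\ne j}w(s_i)$.
Thus an arm costs $w(s_i)$ in each period in which it waits.
This is the equivalence between bandit problems and tax problems in \citet{VWB1985}.

\paragraph{(ii) Tasks of Matching Length:}
A \textit{task} of length $\ell$ is a path of $\ell$ states of an arm.
Its first state has waiting cost $\kappa/\ell$. Its other states have a prohibitive waiting cost, so that a task is rarely interrupted.
Suppose that $k$ arms stand at the beginnings of tasks of lengths $\ell_1,\dots,\ell_k$.
Ignoring discounting, the best expected gain from performing one of them is
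\begin{align*}
g(\ell_1,\dots,\ell_k)=E\max_{j\le k}\Big\{\epsilon_j-\kappa\sum_{i\ne j}\frac{\ell_j}{\ell_i}\Big\}.
\end{align*}
It is zero for $k=1$.

\begin{lem}\label{lem_res}
Under Assumption \ref{asm}, there are an integer $\Lambda\ge2$, a rational $\kappa>0$, and $\delta>0$ such that $\gamma:=\mu_2-\kappa$ lies in $(0,\delta/12]$ and the following holds.
For all $k\ge2$ and all lengths in $\{\Lambda^0,\dots,\Lambda^{2047}\}$, we have $g=\gamma$ if $k=2$ and $\ell_1=\ell_2$, and $g\le-\delta$ otherwise.
\end{lem}

We fix these constants and put $L=\Lambda^{2047}$. We make no attempt to optimize constants.

\paragraph{(iii) Names as Sequences of Lengths:}
The number of lengths is bounded, so we spell each name with several of them.
For even $m\ge4$, a \textit{word} is a sequence $x\in\{0,\dots,2047\}^m$ in which $x_i$ has the parity of $i$.
Adjacent letters of the periodic sequence $xxx\cdots$ are then different.
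We say that $x$ \textit{resembles} $y$ if $x$ has a common subsequence of length $m/2$ with some $2m$ consecutive letters of $yyy\cdots$.

\begin{lem}\label{lem_code}
In time $2^{O(m)}$, one can list $2^m$ words, none of which resembles an earlier one.
\end{lem}

This is a variant of the greedy codes for insertions and deletions of \citet{SZ1999}.

\subsection{Implementation and Discussion}\label{sec_impl}

Take a family of $p$ decks and a bound $n$.
Assign different words from Lemma \ref{lem_code} to the names, with $m$ as small as possible.
For integers $N\ge n$ and $H$, put
\begin{align*}
K=mN^2,\qquad T=2LnK,\qquad B=C_1pnH,\qquad\text{and require } H\ge T.
\end{align*}
Here $C_1$ is a large integer that depends only on the shock law.

Each deck becomes an arm.
Each card becomes a path consisting of one \textit{rest state} followed by $K$ tasks.
To obtain the tasks, write the word of its name $N$ times, and replace each letter $i$ by $N$ tasks of length $\Lambda^i$.
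We call the $N$ tasks of one letter a \textit{run}, and the $m$ runs of one copy of the word a \textit{block}.
After the last task, the arm follows the transition law of the deck, to the rest state of the next card or to an absorbing final state.

We set $w=0$ at rest states and final states, $w=\kappa/\ell$ at the first state of a task of length $\ell$, and $w=B$ at its other states.
The payoff is \eqref{tax} at non-final states and $-HB$ at final states.

Let some of the decks form a meeting game with at most $n$ cards.
We represent it by the state $s^0$ in which these arms are at their first rest states and all other arms are final.
Let $s^\dagger$ be the state in which all arms are final.
Let $T(s)$ be the total number of steps that the arms need to reach their final states from $s$, and put $D(s)=E\beta^{T(s)}$.
We have $T(s^0)\le T$. Also, $D(s)$ is a product over the arms and can be computed in polynomial time.

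Deterministic decks give a career model.
The size of the model and the range of its payoffs are polynomial in $H$ and the size of the family.
An affine change of payoffs puts them in $[0,1]$ and makes $1/\sigma$ polynomially large.

\section{Theory}

\subsection{Property of $V(s)$}

The next lemma says that the value function determines the value of the game.

\begin{lem}\label{lem_sim}
Under Assumption \ref{asm}, there is a constant $C_0$, depending only on the shock law, such that the model of Section \ref{sec_impl} satisfies
\begin{align*}
\left|\frac{V(s^0)-D(s^0)V(s^\dagger)}{2\gamma K}-\OPT\right|\le C_0\,n\left(\frac1{\sqrt N}+\frac TH\right).
\end{align*}
\end{lem}

A point is worth $2\gamma K$ and takes $O(K)$ periods to earn. This gives the constant gap per period in the first theorem below.

\subsection{Complexity of the model}

\begin{them}\label{thm_np}
Under Assumption \ref{asm}, there is a constant $c>0$, depending only on the shock law, such that computing $V(s)$ within $c\sigma H$ in career models is NP-hard.
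\end{them}

\begin{them}\label{thm_pspace}
Under Assumption \ref{asm}, for each fixed $\eta\in(0,1)$, computing $V(s)$ within $\sigma H^{1-\eta}$ in bandit models is PSPACE-hard, even if all transition probabilities lie in $\{0,\frac12,1\}$.
For logit shocks, this problem can be solved in polynomial space.
\end{them}

Both hardness results hold with payoffs in $[0,1]$ and with $1/\sigma$ bounded by a polynomial in the input length.
They also hold for a finite life given in unary, since truncation after polynomially many periods changes $V$ by at most $\sigma$.
For comparison, ignoring the shocks and using the Gittins index gives an error of at most $\mu_p\sigma H$, and $\mu_p=\log p$ for logit shocks.

\begin{cor}\label{cor}
Let Assumption \ref{asm} hold. The constant $c$ can be chosen so that the following also hold.
\begin{enumerate}
\item[(a)] There are career models $\mathcal M_1,\mathcal M_2,\dots$, with $\mathcal M_\nu$ constructible in time polynomial in $\nu$, whose value functions cannot be approximated within $c\sigma H$ at all states by Boolean circuits of polynomial size, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
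\item[(b)] In logit career models, computing $\log P(j|s)$ within $c$ is NP-hard.
\item[(c)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time decision rule earns at least $V(s)-c\sigma H$ in all logit career models. The rule may read the model, the current state, and the current shocks to polynomially many bits.
\end{enumerate}
\end{cor}

Part (a) covers any series with polynomially many efficiently computable basis functions and coefficients of polynomial length.
It does not conflict with series asymptotics for a fixed number of state variables.
Part (b) concerns a single term of the log likelihood, and part (c) covers every efficiently computable index rule.

The last theorem shows that large shocks make the approximation problem easy again.

\begin{them}\label{thm_ptas}
Fix $R\ge1$ and $\zeta\in(0,1)$. In logit career models with payoffs in $[0,R\sigma]$, one can compute $V(s)$ within $\zeta\sigma H$ in polynomial time. The degree of the polynomial depends on $R$ and $\zeta$.
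\end{them}

\section{Conclusion}

Independent taste shocks of any nondegenerate finite-variance law destroy the tractability of the bandit problem.
For the value per period in logit career models, the problem is easy without shocks, hard with polynomially small shocks, and approximable with shocks comparable to the payoffs.
The hardness results concern the worst case.
They imply that a guarantee polynomial in $p$ and $H$ must use some property beyond the separability of payoffs and transitions.
We do not know whether monotone returns to experience are such a property.

\appendix

\section{Proof of Lemmas \ref{lem_res} and \ref{lem_code}}

\paragraph{Lemma \ref{lem_res}.}
Let $F$ be the distribution function of a shock.
The increments $\mu_{k+1}-\mu_k=\int F^k(1-F)\,dx$ are positive and strictly decreasing, and $\mu_1=0$.
Hence $d:=2\mu_2-\mu_3$ lies in $(0,\mu_2)$.
For $X=\epsilon_1-\epsilon_2$ and $t>0$, we have $t\tau(t)\le E[X^2 1(X>t)]$, which tends to zero as $t\to\infty$.
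So we can choose an integer $\Lambda\ge2$ with
\begin{align*}
\tau(\rho\mu_2/4)\le\frac{\mu_2}{4\rho}\qquad\text{for all }\rho\ge\Lambda.
\end{align*}
Put $\delta=\min\{d/2,\ \mu_2/(8L)\}$, and take a rational $\kappa\in[\mu_2-\delta/12,\mu_2)$. Then $\kappa\ge\mu_2/2$.

The number $a_h=\mu_h-(h-1)\kappa$ equals $0$ for $h=1$ and $\gamma$ for $h=2$. For $h\ge3$, it is at most $\gamma+(h-2)(\gamma-d)\le-\delta$.
If all lengths are equal, then $g=a_k$, and the claim follows.

Otherwise, let $\ell_1$ be the least length, and let $h$ arms have this length.
For the other arms, put $\rho_j=\ell_j/\ell_1\in[\Lambda,L]$.
With $Z=\sum_i\kappa/\ell_i$, arm $j$ costs $\ell_jZ-\kappa$.
So each shortest arm costs $(h-1)\kappa+\sum_j\kappa/\rho_j$. A longer arm $j$ costs more than this by
$(\ell_j-\ell_1)Z\ge(\rho_j-1)\kappa\ge\rho_j\mu_2/4$.
We bound the maximum by the maximum over the shortest arms, plus the positive part of the advantage of each longer arm over arm $1$. This gives
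\begin{align*}
g\le a_h+\sum_{j:\ell_j>\ell_1}\Big(\tau(\rho_j\mu_2/4)-\frac\kappa{\rho_j}\Big)\le\gamma-\frac{\mu_2}{4L}\le-\delta. \tag*{\qed}
\end{align*}

\paragraph{Lemma \ref{lem_code}.}
There are $1024^m$ words.
A word that resembles $y$ is specified by the starting point of the window modulo $m$, a subset of the window, a subset of its own positions, and its remaining $m/2$ letters.
Hence at most $m\,2^{2m}2^m1024^{m/2}\le512^m$ words resemble $y$.
While fewer than $2^m$ words have been listed, exhaustive search therefore finds another one. \qed

\section{Proof of Lemma \ref{lem_sim}}

In this section, $C$ denotes constants that depend only on the shock law.

\paragraph{Step 1: Passing to costs.}
Define
\begin{align*}
\Psi(s)=H\sum_iw(s_i)+H(\mu_p-HB)D(s),\qquad W=V-\Psi.
\end{align*}
Since $V(s^\dagger)=H(\mu_p-HB)$, we have $W(s^\dagger)=0$ and $W(s^0)=V(s^0)-D(s^0)V(s^\dagger)$.
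The function $W$ solves \eqref{bellman} with the payoff of $j$ replaced by $u_j(s_j)+\beta E\Psi(s')-\Psi(s)$, where $s'$ is the next state.

If arm $j$ is not final, then $\beta ED(s')=D(s)$, and the new payoff is $-\sum_{i\ne j}w(s_i)$.
If arm $j$ is final, the new payoff is
\begin{align*}
-\sum_iw(s_i)-HB+(HB-\mu_p)D(s).
\end{align*}
This is at most $-B$ for $s\ne s^\dagger$, because then $D(s)\le\beta$. It equals $-\mu_p$ at $s^\dagger$.
All new payoffs are nonpositive, so $W\le H\mu_p$.

\paragraph{Step 2: Removing interruptions.}
Call an arm \textit{locked} if it is at a state of a task other than the first.
At $s\neq s^\dagger$, call a choice \textit{illegal} if the chosen arm is final or some other arm is locked.
Let $\tilde W$ be the value, with the new payoffs, when only legal choices are allowed and the process stops at $s^\dagger$.
Consider the states reachable from $s^0$ by legal choices. At most one arm is locked, a legal choice exists until $s^\dagger$ is reached, and this takes at most $T$ periods.

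A legal choice costs at most $n\kappa$. Hence its value in the restricted model, before the current shock, is at least $-Tn\kappa$.
An illegal choice has value at most $-B+H\mu_p$ in the unrestricted model.
At each state, compare every illegal choice with one fixed legal choice. Backward induction gives
\begin{align*}
0\le W(s^0)-\tilde W(s^0)\le Tp\,\tau(B-H\mu_p-Tn\kappa)\le1.
\end{align*}
The last inequality holds for large $C_1$, since $\mu_p\le\sqrt{pv}$, $T\le H$, and $\tau(t)\le2v/t$.
It remains to estimate $\tilde W(s^0)$.

Choosing an arm at a rest state \textit{opens} its card. The card stays open until its last task is completed.
A period is \textit{free} if no arm is locked.
In a free period, the agent either opens a card or starts the next task of an open card.
In the other periods there is only one legal choice, so their shocks contribute zero in expectation.

\paragraph{Step 3: Lower bound.}
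The agent follows an optimal strategy of the meeting game.
To discard one card, the agent opens and completes it regardless of the shocks. The expected gain is zero.

To score a name, the agent opens both cards, at a cost of at most $\kappa$, and processes them run by run.
While both cards have tasks left in the current run, the agent starts the task with the larger shock, breaking ties by a fair coin.
Each such choice gains at least $\mu_2-\kappa=\gamma$ in conditional expectation.
When one card finishes the run, the agent performs the remaining $Y$ tasks of that run on the other card, at a cost of at most $L\kappa$ each.

The variable $Y$ is the absolute value of a simple random walk at a stopping time bounded by $2N$. Hence $EY\le\sqrt{2N}$.
Each of the $mN$ runs has $2N-Y$ gainful choices, and all discount factors lie in $[1-T/H,1]$.
Since $\OPT\le n$, we obtain
\begin{align}
\tilde W(s^0)\ge2\gamma K\cdot\OPT-CnK\big(N^{-1/2}+T/H\big). \label{lower}
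\end{align}

\paragraph{Step 4: Upper bound by a count.}
Fix an optimal policy of the restricted model.
In a free period $t$, let $G_t$ be the maximum that appears in the definition of $g$, for the next tasks of the open cards and the shocks of period $t$. Put $G_t=0$ if no card is open.
Call the period \textit{matched} if exactly two cards are open and their next tasks have equal lengths. Define
\begin{align*}
z_t=\begin{cases}\gamma&\text{if the period is matched},\\ 0&\text{if at most one card is open},\\ -\delta&\text{otherwise}.\end{cases}
\end{align*}
By Lemma \ref{lem_res}, the expectation of $G_t$ given the past is at most $z_t$.

Starting a task of length $\ell$ yields the current shock minus its discounted waiting costs. This is at most $G_t+L^2n\kappa/H$, because $\sum_{i<\ell}\beta^i\ge\ell-L^2/H$.
Opening a card yields at most $G_t+2\max_i|\epsilon_{ti}|+Ln\kappa$, where $i$ ranges over the at most $n$ arms of the game.
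There are at most $n$ openings. By the Cauchy--Schwarz inequality, the expected sum of $\max_i|\epsilon_{ti}|$ over them is at most $\sqrt{n\cdot Tnv}$.
Finally, replacing $\beta^tz_t$ by $z_t$ changes the sum by at most $\delta T^2/H$, and the openings contribute at most $\gamma n$ to it. Thus
\begin{align}
\tilde W(s^0)\le E\sum_{t\in\mathcal T}z_t+C\big(n^2+n\sqrt T+T^2/H\big), \label{count}
\end{align}
where $\mathcal T$ is the set of periods in which a task is started.

An \textit{encounter} is a maximal sequence of consecutive elements of $\mathcal T$ at which the same two cards, and no others, are open.
There are at most $2n$ encounters, since the set of open cards changes at most $2n$ times.
Outside the encounters, $z_t\le0$.

\paragraph{Step 5: Encounters between different names.}
We show that such an encounter contributes at most $6\gamma mN$ to the sum in \eqref{count}.
Let its cards have words $x$ and $y$, where $x$ is later in the list of Lemma \ref{lem_code}.
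Divide the encounter into pieces, according to the block that contains the next task of the $x$-card.
Call a piece \textit{complete} if all tasks of that block are started in it. Only the first and last pieces can be incomplete.

Fix a piece. To each of its periods, assign the pair $(i,j)$ of indices of the runs that contain the next tasks of the $x$-card and the $y$-card.
Both indices are nondecreasing in time, and $j$ takes some number $r$ of consecutive values.
Let $(i_1,j_1),\dots,(i_k,j_k)$ be the distinct pairs of matched periods, in order of time.
Call a run of either card \textit{missed} if all its tasks are started in the piece and it occurs in none of these pairs.
Let $e$ be the number of missed runs.
The tasks of missed runs are started in unmatched periods, so the piece has at least $eN$ unmatched periods.

Suppose that $i_h=i_{h+1}$. Then the runs $j_h<j_{h+1}$ have the same letter. Adjacent letters differ, so run $j_h+1$ lies strictly between them and is missed.
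The case $j_h=j_{h+1}$ is symmetric, and different $h$ give different missed runs.
Delete each pair that shares an index with its predecessor.
At least $k-e$ pairs remain, and they increase strictly in both indices.
Hence $x$ has a common subsequence of length at least $k-e$ with $r$ consecutive letters of $yyy\cdots$.

In particular, $k-e\le m$.
Each of the $r$ runs of the $y$-card, except possibly the first and the last, is missed or occurs in a matched pair. So $k\ge r-2-e$, and therefore $r\le m+2e+2$.
The piece has at most $(m+r)N$ periods. Using $\delta\ge12\gamma$, its contribution is at most
\begin{align}
\gamma(2m+2e+2)N-\delta eN\le\gamma N(2m+2-10e). \label{piece}
\end{align}
This is always at most $3\gamma mN$.

If the piece is complete, we also have $k\ge m-e$.
Then $e\le m/4$ would give $k-e\ge m/2$ and $r\le2m$, so that $x$ would resemble $y$.
Hence $e>m/4$, and \eqref{piece} is nonpositive because $m\ge4$.
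The bound $6\gamma mN$ follows.

\paragraph{Step 6: Encounters between equal names.}
Let $A$ be the number of names whose two cards are open simultaneously at some time.
The two cards of a name have $2K$ tasks, so these encounters contribute at most $2\gamma KA$ in total.

We claim that $EA\le\OPT$.
A player of the meeting game can simulate the policy with privately drawn shocks.
When the agent opens a card whose namesake is open, the player discards both cards and scores.
When the agent completes a card that has not been discarded, the player discards it alone.
Each card is discarded between its opening and its completion, and each name occurs at most twice.
Hence these moves are valid, and the player knows the next card of a deck by the time the simulation needs it.
The player scores $A$, which proves the claim.

Substituting Steps 5 and 6 into \eqref{count} gives
\begin{align*}
\tilde W(s^0)\le2\gamma K\cdot\OPT+C\big(nmN+n^2+n\sqrt T+T^2/H\big).
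\end{align*}
Since $K=mN^2$, $T=2LnK$, and $N\ge n$, the error term is at most $CnK(N^{-1/2}+T/H)$.
Together with \eqref{lower} and Step 2, this proves the lemma. \qed

\section{Proof of Theorems \ref{thm_np} and \ref{thm_pspace} and Corollary \ref{cor}}

We use two known results.
\begin{itemize}
\item[(F1)] There are constants $\Delta$ and $\theta>0$ such that, for graphs with $\nu$ vertices and maximum degree at most $\Delta$, computing the independence number $\alpha(G)$ within $\theta\nu$ is NP-hard \citep{PY1991,ALMSS1998}.
\item[(F2)] Let $\varphi(x_1,y_1,\dots,x_k,y_k)$ be a 3-CNF formula. The $y_i$ are independent fair bits, and a player chooses $x_i$ after seeing $y_1,\dots,y_{i-1}$. It is PSPACE-hard to distinguish whether the largest probability of satisfying $\varphi$ is $1$ or at most $1/2$. This is the public-coin protocol of \citet{Shamir1992}, which has perfect completeness, with the verifier written as a formula; see also \citet{CFLS1997}.
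\end{itemize}

\paragraph{The game of a graph.}
We adapt the reduction from vertex cover to feedback sets in \citet{Karp1972}.
Each vertex of $G$ is a name.
For each ordered pair $(a,b)$ of adjacent vertices and each $h\in\{1,2\}$, we introduce two names $o_{abh}$ and $i_{abh}$, called \textit{ports}. Let $\Pi$ be the number of ports.
The decks are deterministic. From top to bottom, they are
\begin{align*}
\Out_a=(a,\ \text{all } o_{abh}),\qquad \In_b=(\text{all } i_{abh},\ b),\qquad (o_{abh},\ i_{abh}),
\end{align*}
with the ports in a fixed order.

If $a$, $o_{abh}$, $i_{abh}$ and $b$ are all scored, they are scored in this order.
So if two adjacent vertices are both scored, then in one of the two directions a port is unscored for each $h$.
Suppose that $f$ ports are unscored. The scored vertices then span at most $f/2$ edges, so there are at most $\alpha(G)+f/2$ of them. Hence
\begin{align}
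\text{number of scored ports and vertices}\le\Pi+\alpha(G)-f/2. \label{graph}
\end{align}

Conversely, to \textit{flush} $a$, discard the card $a$ of $\Out_a$ if it is still there, and score the remaining ports of $\Out_a$.
To \textit{select} $b$, flush its neighbors, score the ports of $\In_b$, score $b$, and flush $b$.
This is possible as long as $b$ has not been flushed.
Thus the vertices of an independent set can be selected one at a time, in any order.
Afterwards, we flush all vertices and score all remaining ports.
Therefore $\OPT=\Pi+\alpha(G)$.

\paragraph{Theorem \ref{thm_np}.}
Take the family of all decks that arise from graphs on $\{1,\dots,\nu\}$ with maximum degree at most $\Delta$. Its size is polynomial in $\nu$.
The game of one graph has at most $n=(2+8\Delta)\nu$ cards.
Let $\mathcal M_\nu$ be the career model of Section \ref{sec_impl} with $N=n$ and $H=C_2T$, where $C_2$ is an integer constant.
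The graph enters only through $s^0$.

Suppose that we know $W(s^0)=V(s^0)-D(s^0)V(s^\dagger)$ within $3cH$.
By Lemma \ref{lem_sim}, division by $2\gamma K$ gives $\OPT$ within
\begin{align*}
n\left(\frac{C_0}{\sqrt n}+\frac{C_0}{C_2}+\frac{3cLC_2}{\gamma}\right).
\end{align*}
Choose $C_2$ large and then $c$ small. The error is then at most $\theta\nu/2$ for all large $\nu$.
Since $\OPT\le n$, replacing $\gamma$ by a fixed, sufficiently close rational keeps the error below $\theta\nu$.
Two evaluations of $V$ within $cH$ give $W(s^0)$ within $2cH$, so (F1) proves the theorem. \qed

\paragraph{Corollary \ref{cor}.}
Since $\mathcal M_\nu$ depends only on $\nu$, circuits for its value function give circuits for the problem in (F1). This proves (a).

For (b), take any path $(s_t,a_t)$ from $s^0$ to $s^\dagger$ that never chooses a final arm. Here $s_t$ is the state and $a_t$ the arm in period $t$, and we write $r_t$ for the payoff before the shock.
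Summing \eqref{logit} along the path, as in \citet{HM1993}, gives
\begin{align*}
W(s^0)=\sum_{t<T(s^0)}\beta^t\big(r_t-\log P(a_t|s_t)\big).
\end{align*}
An error of $c$ in each logarithm gives an error of at most $cH$ in $W(s^0)$.

For (c), note that the payoffs and $H$ are polynomially bounded in $\mathcal M_\nu$.
By Chebyshev's inequality, polynomially many simulated paths of polynomial length estimate the value of the rule within $1$, with probability at least $2/3$.
This gives $V(s^0)$ within $cH+1$, and $V(s^\dagger)=H(\log p-HB)$ is explicit. \qed

\paragraph{Theorem \ref{thm_pspace}.}
Let $\varphi$ be as in (F2), with $k'$ clauses.
Let $G$ have one vertex for each of the $4k$ literals, and an edge between each literal and its negation.
For each clause, add a triangle whose corners correspond to its literals, and join each corner to the vertex of the negated literal.
Then $\alpha(G)\le2k+k'$.
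An independent set of this size contains one literal of each variable, and these literals satisfy $\varphi$.
Conversely, the true literals of a satisfying assignment extend to such a set.

We modify the game of $G$.
For each literal $a$, put a card $a^+$ at the bottom of $\Out_a$.
If $a$ is a literal of some $y_i$, also put a card $a^-$ on top of $\In_a$.
Add one random deck, the \textit{clock}, which consists of the cards
\begin{align*}
x_i^+,\quad(\neg x_i)^+,\quad f_i^+,\quad f_i^-\qquad\text{for } i=1,\dots,k.
\end{align*}
Here $f_i$ is uniform on $\{y_i,\neg y_i\}$ and is drawn when the clock discards $(\neg x_i)^+$. We read it as the false literal of $y_i$.
By \eqref{graph}, the score is at most
\begin{align*}
S^*=\Pi+(2k+k')+4k.
\end{align*}
Equality requires that all ports and all clock cards are scored, and that the scored vertices form an independent set of size $2k+k'$.

Suppose that $\varphi$ can be satisfied with probability one.
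For $i=1,\dots,k$, the player selects the literal of $x_i$ given by the winning strategy. This flushes both literals of $x_i$, so $x_i^+$ and $(\neg x_i)^+$ can be scored.
The player then sees $f_i$, flushes it, and scores $f_i^+$ and $f_i^-$. Next the player discards $(\neg f_i)^-$ and selects $\neg f_i$.
At the end, the player selects a true corner of each clause and scores the remaining ports as before.
Hence $\OPT=S^*$.

Now take any strategy of the game.
Declare $x_i$ true if the vertex $x_i$ has been scored by the time the clock discards $(\neg x_i)^+$.
This decision precedes the draw of $f_i$, so it defines a strategy for (F2).
Suppose that the score is $S^*$.
Since $x_i^+$ and $(\neg x_i)^+$ are scored, both vertex cards had left their $\Out$ decks by that time. So the declared value agrees with the scored literal of $x_i$.
Also, $f_i^+$ is scored before $f_i^-$. The card $f_i$ lies above $f_i^+$ in $\Out_{f_i}$ and below $f_i^-$ in $\In_{f_i}$, so the vertex $f_i$ is not scored.
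The scored literals are therefore exactly the true ones, and $\varphi$ is satisfied.
Scores are integers, so in the second case of (F2) we have $\OPT\le S^*-1/2$.

Let $n$ be the number of cards in a realization. Apply Section \ref{sec_impl} with $N=n^{\lceil4/\eta\rceil}$ and $H=n^2T=2Ln^3K$.
The error in Lemma \ref{lem_sim} is $O(1/n)$.
Since $H^{-\eta}\le n^{-8}$, an error of $H^{1-\eta}$ in $V(s^0)$ and $V(s^\dagger)$ adds only $O(n^{-5})$.
The model with two arms and zero payoffs has value $H\mu_2$, so a third evaluation gives $\gamma$ within $n^{-8}$.
We thus obtain $\OPT$ within $o(1)$, which decides (F2).

For logit shocks, polynomially many iterations of \eqref{bellman} reach the required accuracy, because $H$ is unary.
The Bellman operator is nonexpansive, so polynomially many bits of precision suffice.
A depth-first evaluation of the iterations uses polynomial space. \qed

\section{Proof of Theorem \ref{thm_ptas}}

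We use a relaxation in the manner of \citet{Whittle1988}.
Set $\sigma=1$, and let $C$ denote constants that depend only on $R$.
By \eqref{logit}, the number $J^*=V(s)/H-\log p$ is the maximum of
\begin{align}
\frac1HE\sum_t\beta^t\sum_j\pi_{tj}\big(u_j(s_{tj})-\log(p\pi_{tj})\big) \label{kl}
\end{align}
over randomized policies. Here $\pi_t$ is the law of the action given the agent's information, which may include private randomization.
The inner sum is the expected payoff minus the Kullback--Leibler divergence of $\pi_t$ from the uniform law. Hence $0\le J^*\le R$.

Put $\bar t=\lceil H\log(4R/\zeta)\rceil$, so that $R\beta^{\bar t}\le\zeta/4$.
If $p$ is bounded by a constant, then $|\mathcal S|$ is polynomial, and value iteration suffices.
If $H$ is bounded by a constant, we evaluate the tree of depth $\bar t$, with value $H\log p$ at its leaves.
So we may assume that both $p$ and $H$ exceed any given function of $R$ and $\zeta$.

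\paragraph{Small choice probabilities.}
Transitions are deterministic, so an optimal policy can be described by a law on sequences of actions. The divergence term depends only on this law.
Extend $u_j$ as a constant beyond $q_j$.
If a sequence chooses $j$ at times $t_0<t_1<\cdots$, then raising $s_j$ by one changes its payoff by
\begin{align*}
\sum_k\beta^{t_k}\big(u_j(s_j+k+1)-u_j(s_j+k)\big).
\end{align*}
Summation by parts bounds this by $R$ in absolute value.
Hence raising one coordinate changes $V$ by at most $R$, and $|Q_i-Q_j|\le3R$.
The optimal choice probabilities are therefore at most $b/p$, where $b=\lceil e^{3R}\rceil$.

\paragraph{Relaxation.}
Let the arms evolve independently in rounds $t<\bar t$. In round $t$, arm $j$ advances with probability $\lambda_{tj}=\lambda_j(t,s_{tj})\le b/p$.
We require $E\sum_j\lambda_{tj}=1$ for each $t$.
Let $J$ be the maximum of \eqref{kl}, summed over $t<\bar t$, with $\lambda$ in place of $\pi$.

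Take $\lambda_j(t,x)$ to be the probability that the optimal policy chooses $j$ in period $t$, given $s_{tj}=x$.
This preserves the marginal law of each arm in each period. Jensen's inequality then gives $J\ge J^*-\zeta/4$.

To compute $J$, use the variables $\Pr(s_{tj}=x)$ and $\Pr(s_{tj}=x)\lambda_j(t,x)$. The constraints are linear in them.
Replace $-\xi\log\xi$, where $\xi=p\lambda\in[0,b]$, by a concave piecewise linear function within $\zeta/4$.
The result is a linear program of polynomial size whose value is within $\zeta/4$ of $J$.

\paragraph{Rounding.}
It remains to show that $J^*\ge J-\zeta/4$.
The agent simulates an optimal solution of the relaxation. In each round, the agent chooses the advancing arms one after another, in uniformly random order.
After the last round, the agent chooses uniformly.
The agent's information consists of the earlier rounds, the size of the current round, and the choices already made in it.

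Given the earlier rounds, a list of $k$ distinct arms forming a set $I$ has probability
$\prod_{j\in I}\lambda_{tj}\prod_{j\notin I}(1-\lambda_{tj})/k!$.
Compare this with a list of independent uniform arms whose length is Poisson with mean one. That law gives each list of length $k$ probability $e^{-1}p^{-k}/k!$.
By the chain rule, the expected sum of the divergences within the round is at most the divergence between the two laws. Since $(1-\lambda)\log(1-\lambda)\le-\lambda+\lambda^2$, it is at most
\begin{align*}
X_t=\sum_j\lambda_{tj}\log(p\lambda_{tj})+1-\sum_j\lambda_{tj}+b^2/p.
\end{align*}

Let $U_t$ be the total payoff of round $t$, and let $M_t$ be the number of choices made before it.
Payoffs and divergences are nonnegative, so
\begin{align*}
J^*\ge\frac1H\sum_{t<\bar t}E\big[\beta^{M_{t+1}}U_t-\beta^{M_t}X_t\big].
\end{align*}
With $\beta^t$ in place of both random discount factors, the right side is at least $J-b^2/p$.

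We have $|X_t|\le C$, $EU_t^2\le C$, and $EM_t=t$.
Moreover, $M_t$ is a sum of $p$ independent counts, each dominated by a binomial variable with parameters $t$ and $b/p$. Hence $\mathrm{Var}(M_t)\le tb+t^2b^2/p$.
For nonnegative integers $i$ and $j$, we have $|\beta^i-\beta^j|\le|i-j|/H$. The Cauchy--Schwarz inequality now gives
\begin{align*}
J-J^*\le\frac{b^2}p+C\,\frac{\bar t}{H}\cdot\frac{1+\sqrt{\bar t}+\bar t/\sqrt p}{H}.
\end{align*}
Since $\bar t/H$ is bounded in terms of $R$ and $\zeta$, this is at most $\zeta/4$ when $p$ and $H$ are large. \qed

\end{document}
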